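# A Short Proof of the Canonical Representation Theorem for Regular $k$-Safety Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner, Haas, and Torfah showed that every regular $k$-safety hyperproperty over a finite alphabet has a canonical representation: its minimal deterministic, tight and permutation-complete bad-prefix automaton. Their proof reaches this automaton through a chain of automata transformations. We give a direct, self-contained proof. The states of the automaton are the residuals of the hyperproperty, that is, the sets of infinite continuations that keep a tuple of finite traces within the hyperproperty. Tightness and permutation-completeness then need no construction. The same description gives the exact cost of the canonical form. For a complete deterministic bad-prefix automaton of arity $k\ge1$ with $n\ge2$ states, the canonical automaton has at most $(n-1)^{k^k}+1$ states, and this number is attained over an alphabet of size $2^k$.

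**Index Terms.** Hyperproperties, Automata, Safety, Canonical forms.

## I. Introduction

A hyperproperty [1] is a requirement on the set of all executions of a system. Many information-flow policies are $k$-safety hyperproperties: whenever they fail, at most $k$ finite traces witness the failure. Such witnesses can be written as words over $k$-tuples of letters and read by a finite automaton, called a bad-prefix automaton.

Bad-prefix automata for the same hyperproperty can have different languages. They may read different numbers of traces, expect the traces in a particular order, or report a violation late. Finkbeiner, Haas, and Torfah [2] remove this freedom by asking for the least arity, for *permutation-completeness*, and for *tightness*. Their main theorem [2, Theorem 6] says that the smallest deterministic automaton with these properties is a canonical representation. It is the basis of their learning algorithm.

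The difficulty is that the definition of a regular hyperproperty supplies an automaton for only *some* of the bad prefixes, whereas the canonical automaton must accept all of them. In [2], this gap is bridged by determinizing the given automaton, forming a product of $k^k$ copies of it, and recomputing the accepting states from the infinite runs of the product. A lemma on sets of bad prefixes and the Myhill–Nerode theorem then give canonicity.

In this paper, we define the automaton from the hyperproperty itself. Its state after a tuple of finite traces is the set of infinite continuations that satisfy the hyperproperty, and it accepts when this set is empty. Emptiness does not depend on the order of the traces, and it occurs as soon as a violation is unavoidable. Permutation-completeness and tightness are therefore built in, and there is no subset construction, product automaton, or analysis of infinite runs to verify. The whole argument consists of three short lemmas and uses no external result.

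Residual automata are a classical tool for $\omega$-languages [3], [4]. What we add is that they apply directly here, because safety hyperproperties are closed under subsets. From [2] we keep the idea of listing all ways to select traces from a tuple, which we use only to count states. We also show that this count cannot be improved for deterministic automata.

Section II fixes the terminology. Section III proves the canonical representation theorem, and Section IV determines the worst-case size of the canonical automaton. Section V discusses earlier work.

## II. Background

### A. Notations

Throughout, $\Sigma$ is a finite nonempty alphabet and $[m]=\{1,\dots,m\}$. We identify a finite or infinite word $z$ over $\Sigma^m$ with the tuple $(z_1,\dots,z_m)$ of its components, call $m$ its *arity*, and put
$$\mathsf{unzip}(z)=\{z_1,\dots,z_m\}.$$
Arity $0$ is allowed: $\Sigma^0$ has one letter, and $\mathsf{unzip}(z)=\emptyset$. For a map $f:[r]\to[m]$, we write $z\circ f$ for the word $(z_{f(1)},\dots,z_{f(r)})$ over $\Sigma^r$.

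For sets $P,T$ of words, $P\le T$ means that each word in $P$ is a prefix of some word in $T$. This relation is transitive.

### B. Hyperproperties

A *hyperproperty* is a set $\mathbf S$ of subsets of $\Sigma^\omega$. A set $P\subseteq\Sigma^*$ is a *bad prefix* for $\mathbf S$ if no $T\in\mathbf S$ satisfies $P\le T$. We call $\mathbf S$ a *$k$-safety hyperproperty* if every $T\subseteq\Sigma^\omega$ outside $\mathbf S$ has a bad prefix $P\le T$ with $|P|\le k$.

Such an $\mathbf S$ is *closed under subsets*: if $T'\subseteq T\in\mathbf S$, then $T'\in\mathbf S$, since a bad prefix of $T'$ would also be one of $T$.

We call a finite word $u$ over $\Sigma^m$ *bad* if $\mathsf{unzip}(u)$ is a bad prefix.

### C. Automata

We write a nondeterministic finite automaton as $\mathcal A=(Q,\Gamma,q_0,F,\delta)$, with alphabet $\Gamma$ and accepting states $F$. Its language is $L(\mathcal A)$, its number of states is $|\mathcal A|$, and $\delta(q_0,u)$ is the set of states reached on the word $u$. Deterministic automata (DFAs) are complete, so for them $\delta(q_0,u)$ is a single state. An *isomorphism* between DFAs over the same alphabet is a bijection of states that preserves the initial state, the transitions, and acceptance.

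## III. Canonical Automata for $k$-Safety Hyperproperties

### A. Bad-prefix automata

The notions in this subsection are those of [2].

**Definition 1** (Bad-prefix automaton). A finite automaton $\mathcal A$ over $\Sigma^r$ is an *$r$-bad-prefix automaton* for a $k$-safety hyperproperty $\mathbf S$ if, for all $T\subseteq\Sigma^\omega$,
$$T\notin\mathbf S\iff \mathsf{unzip}(w)\le T\ \text{ for some } w\in L(\mathcal A).\tag{1}$$
We call $\mathbf S$ *regular* if it has a bad-prefix automaton of some arity $r$.

The implication from right to left in (1) says exactly that $\mathcal A$ accepts only bad words.

**Remark 1.** Definition 2 of [2] writes $\subseteq$ for $\le$, and places the badness of $w$ on the right-hand side of (1). We read badness as a requirement on every accepted word, as the abstract of [2] states. Otherwise the language of all words would count as a representation, and regularity would be no restriction.

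**Definition 2** (Tight, permutation-complete, minimal). An $r$-bad-prefix automaton for $\mathbf S$ is

- *tight* if, for every bad word $w$ over $\Sigma^r$, it accepts some $w'$ with $\mathsf{unzip}(w')=\mathsf{unzip}(w)$;
- *permutation-complete* if, whenever it accepts $w$, it accepts every $w'$ over $\Sigma^r$ with $\mathsf{unzip}(w')=\mathsf{unzip}(w)$.

A deterministic, tight and permutation-complete $r$-bad-prefix automaton is *minimal* if it has the fewest states among such automata and $\mathbf S$ has no bad-prefix automaton of arity less than $r$.

Thus a bad-prefix automaton is both tight and permutation-complete if and only if it accepts exactly the bad words of its arity.

### B. Residual automata

Fix a $k$-safety hyperproperty $\mathbf S$ and an arity $m$, and let $\Gamma=\Sigma^m$.

**Definition 3** (Residual automaton). The *residual* of $\mathbf S$ by $u\in\Gamma^*$ is
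$$\mathbf S/u=\{x\in\Gamma^\omega\mid \mathsf{unzip}(ux)\in\mathbf S\}.$$
The states of the *residual automaton* $\mathcal R_m(\mathbf S)$ are the residuals, and its initial state is $\mathbf S/\epsilon$. A letter $a\in\Gamma$ leads from $X$ to $\{x\mid ax\in X\}$. A state is accepting if it is the empty set.

This automaton is deterministic, and its state after reading $u$ is $\mathbf S/u$.

**Example 1.** Let $\Sigma=\{a,b\}$, and let $\mathbf S$ require that all traces be equal. An automaton for the language $(\Sigma^2)^*\,(a,b)\,\Sigma^2$ is a $2$-bad-prefix automaton for $\mathbf S$. It is not tight, since it rejects both $(a,b)$ and $(b,a)$. It is not permutation-complete, since it accepts $(a,b)(a,a)$ and rejects $(b,a)(a,a)$. The residual $\mathbf S/u$ is $\{x\mid x_1=x_2\}$ if $u_1=u_2$, and is empty otherwise. So $\mathcal R_2(\mathbf S)$ has two states and accepts as soon as the two traces differ.

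The next three lemmas show that the residual automaton accepts the right words, that it is finite for regular $\mathbf S$, and that none of its states can be saved.

**Lemma 1.** *A word $u\in\Gamma^*$ is bad if and only if $\mathbf S/u=\emptyset$.*

*Proof.* If $u$ is bad, then $\mathsf{unzip}(ux)\notin\mathbf S$ for every $x\in\Gamma^\omega$, because $\mathsf{unzip}(u)\le\mathsf{unzip}(ux)$. If $u$ is not bad, then $\mathsf{unzip}(u)\le T$ for some $T\in\mathbf S$. Extending each component of $u$ to a trace in $T$ gives an $x$ with $\mathsf{unzip}(ux)\subseteq T$. By closure under subsets, $x\in\mathbf S/u$. ∎

**Lemma 2.** *If $\mathbf S$ has an $r$-bad-prefix automaton with $n$ states, then it has at most $2^{n\cdot m^r}$ residuals of arity $m$.*

*Proof.* Let $\mathcal A=(Q,\Sigma^r,q_0,F,\delta)$ be this automaton. Replace the transitions leaving each accepting state by self-loops on all letters. The new language consists of the words with a prefix in the old one, so (1) still holds.

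For $w\in(\Sigma^r)^*$ and $z\in\Gamma^\omega$, we have $\mathsf{unzip}(w)\le\mathsf{unzip}(z)$ exactly when $w$ is a prefix of $z\circ f$ for some $f:[r]\to[m]$. By (1), therefore, $x\notin\mathbf S/u$ if and only if $\mathcal A$ accepts a prefix of $(u\circ f)(x\circ f)$ for some $f$. Because of the self-loops, we may take this prefix to be at least as long as $u$. Hence
$$x\notin\mathbf S/u\iff \text{for some } f,\text{ a prefix of } x\circ f \text{ leads from a state in } \delta(q_0,u\circ f)\text{ to } F.\tag{2}$$
The right-hand side depends on $u$ only through the $m^r$ subsets $\delta(q_0,u\circ f)$ of $Q$. ∎

**Lemma 3.** *Let $\mathcal D$ be a DFA that accepts exactly the bad words over $\Gamma$. If $u$ and $u'$ lead to the same state of $\mathcal D$, then $\mathbf S/u=\mathbf S/u'$.*

*Proof.* For all $u\in\Gamma^*$ and $x\in\Gamma^\omega$,
$$x\notin\mathbf S/u\iff uv\text{ is bad for some finite prefix } v\text{ of } x.\tag{3}$$
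The implication from right to left follows from $\mathsf{unzip}(uv)\le\mathsf{unzip}(ux)$. Conversely, if $\mathsf{unzip}(ux)\notin\mathbf S$, then it has a bad prefix $P$ consisting of at most $k$ words. For long enough $v$ we have $P\le\mathsf{unzip}(uv)$, so $uv$ is bad by transitivity of $\le$.

If $u$ and $u'$ lead to the same state, then for every $v$ the word $uv$ is bad exactly when $u'v$ is bad. Now apply (3). ∎

### C. Minimal bad-prefix automata

We can now prove the theorem of Finkbeiner, Haas, and Torfah.

**Theorem 4** (Canonical representation). *Every regular $k$-safety hyperproperty $\mathbf S$ over $\Sigma$ has, up to isomorphism, exactly one minimal deterministic, tight and permutation-complete bad-prefix automaton. It is $\mathcal R_m(\mathbf S)$, where $m$ is the least arity of a bad-prefix automaton for $\mathbf S$. Two regular $k$-safety hyperproperties over $\Sigma$ are equal if and only if these automata are isomorphic.*

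*Proof.* Let $\mathcal A$ be a bad-prefix automaton of the least arity $m$, and let $\mathcal R=\mathcal R_m(\mathbf S)$. By Lemmas 1 and 2, $\mathcal R$ is a DFA that accepts exactly the bad words over $\Sigma^m$. It satisfies (1), because it accepts only bad words and $L(\mathcal A)\subseteq L(\mathcal R)$. So $\mathcal R$ is a tight and permutation-complete $m$-bad-prefix automaton for $\mathbf S$.

Let $\mathcal D$ be any deterministic automaton of this kind. It too accepts exactly the bad words. By Lemma 3, sending the state that $\mathcal D$ reaches on $u$ to $\mathbf S/u$ is a well-defined map from the reachable states of $\mathcal D$ onto the states of $\mathcal R$. The map preserves the initial state and the transitions by definition, and acceptance by Lemma 1. Hence $|\mathcal D|\ge|\mathcal R|$. If equality holds, then all states of $\mathcal D$ are reachable and the map is an isomorphism.

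Finally, $m$ and $\mathcal R$ are defined from $\mathbf S$ alone. Conversely, isomorphic automata have the same language, and the language determines $\mathbf S$ by (1). ∎

We call this automaton the *canonical automaton* of $\mathbf S$. The lemmas hold for every arity, so they also describe regularity and the least arity without reference to automata.

**Corollary 1.** *A nonempty $k$-safety hyperproperty $\mathbf S$ is regular if and only if it has finitely many residuals of arity $k$. In that case, the arity of its canonical automaton is the least $j$ for which $\mathbf S$ is a $j$-safety hyperproperty.*

*Proof.* Let $T\notin\mathbf S$, and let $P\le T$ be a bad prefix with $|P|\le k$. Since $\mathbf S\neq\emptyset$, the set $P$ is nonempty. Repeating traces if necessary, choose $z\in(\Sigma^k)^\omega$ with $P\le\mathsf{unzip}(z)\subseteq T$. By (3) with $u=\epsilon$, some prefix $v$ of $z$ is bad, and $\mathsf{unzip}(v)\le T$. So, by Lemma 1, $\mathcal R_k(\mathbf S)$ is a bad-prefix automaton whenever it is finite. Together with Lemma 2, this proves the first claim.

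The same argument with $j$ in place of $k$ shows that the least arity $m$ is at most $j$. Conversely, (1) shows that $\mathbf S$ is an $m$-safety hyperproperty. ∎

## IV. Size of the Canonical Automaton

For an $n$-state bad-prefix automaton of arity $k\geq 1$, the constructions in [2] give a tight and permutation-complete DFA with $2^{n\cdot k^k}$ states, or $n^{k^k}$ states if the given automaton is deterministic. Lemma 2 recovers the first bound. We now sharpen the second to the exact value. This section is not needed for Theorem 4.

**Theorem 5.** *Let $k\ge1$ and $n\ge2$. If $\mathbf S$ has a deterministic $k$-bad-prefix automaton with $n$ states, then its canonical automaton has at most $(n-1)^{k^k}+1$ states. For all such $k$ and $n$, this number is attained over an alphabet of size $2^k$.*

*Proof.* *Upper bound.* If the given automaton has no accepting state, then $\mathbf S$ contains all sets of traces and has one residual. Otherwise, the automaton has at most $n-1$ rejecting states. The self-loops in Lemma 2 preserve determinism, so each $\delta(q_0,u\circ f)$ in (2) is a single state. If one of these states is accepting, then $\mathbf S/u=\emptyset$. At the least arity $m\le k$, there are thus at most $(n-1)^{m^k}\le(n-1)^{k^k}$ nonempty residuals.

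*Lower bound.* Let $\Sigma$ be the set of subsets of $[k]$. Call a letter $(\alpha_1,\dots,\alpha_k)\in\Sigma^k$ a *hit* if $j\in\alpha_j$ for all $j$. Let $T\in\mathbf S$ if and only if, for all $t_1,\dots,t_k\in T$, not necessarily distinct, the word $(t_1,\dots,t_k)$ contains at most $n-2$ hits. The DFA that counts hits from $0$ up to $n-1$, and accepts once it has reached $n-1$, is a $k$-bad-prefix automaton for $\mathbf S$ with $n$ states.

The set $T_0=\{\{j\}^\omega\mid j\in[k]\}$ violates $\mathbf S$. Its proper subsets produce no hits and so satisfy $\mathbf S$. By (1), a bad-prefix automaton of arity $r$ would give a violating subset of $T_0$ with at most $r$ traces. The least arity is therefore $k$.

For $f:[k]\to[k]$, define the letter
$$e_f=(f^{-1}(1),\dots,f^{-1}(k))\in\Sigma^k.$$
For $g:[k]\to[k]$, the letter $e_f\circ g$ is a hit if and only if $j\in f^{-1}(g(j))$ for all $j$, that is, if and only if $g=f$. The letter $o=(\emptyset,\dots,\emptyset)$ gives no hit under any $g$. The $k$-tuples of traces from $\mathsf{unzip}(z)$ are exactly the words $z\circ g$. So an infinite word $z$ made of these letters satisfies $\mathsf{unzip}(z)\in\mathbf S$ if and only if each $e_f$ occurs in it at most $n-2$ times.

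Let $c$ assign a number $c(f)\in\{0,\dots,n-2\}$ to each of the $k^k$ maps $f$. Let $u_c$ be a word consisting of $c(f)$ copies of each $e_f$. Then, for all $f$ and all $i\ge0$,
$$(e_f)^i\,o^\omega\in\mathbf S/u_c\iff c(f)+i\le n-2.$$
Hence $\mathbf S/u_c$ is nonempty and determines $c$. This gives $(n-1)^{k^k}$ distinct nonempty residuals. The residual by $(e_f)^{n-1}$ is empty and provides one more state. ∎

In this example, the canonical automaton must keep a separate counter for every map $f:[k]\to[k]$. So none of the maps listed in Lemma 2 can be left out in general.

## V. Related Work

Hyperproperties, $k$-safety, and the closure of safety hyperproperties under subsets are due to Clarkson and Schneider [1]. Tight and fine automata for trace properties were studied by Kupferman and Vardi [5] and by Kupferman and Lampert [6].

The closest work is [2], to which Theorem 4 belongs; we know of no other published proof of it. The maps $f$ of Lemma 2 appear there in the product constructions of Theorems 3 and 4. Those constructions remain the natural way to *compute* the canonical automaton, and we claim no faster algorithm. Nor do we reprove the learning results of [2]. Bonakdarpour and Sheinvald [7] obtain related canonical forms for alternation-free hyperautomata on finite words, again by closing the language under rearrangements of tuples.

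Taking residuals as states goes back to Myhill and Nerode [8], and the minimality argument in Theorem 4 is the standard one. The version with infinite continuations was studied by Staiger [3] and by Maler and Staiger [4]; see also Angluin and Fisman [9]. In their terms, $\mathcal R_m(\mathbf S)$ is the automaton of the right congruence of the $\omega$-language $\{z\mid\mathsf{unzip}(z)\in\mathbf S\}$. Lemma 1 connects this automaton to bad prefixes of *sets* of traces.

Letters that encode functions are a common device in lower bounds for automata; see, for example, [10]. We have not found the bound of Theorem 5 in the literature.

## VI. Conclusion

The canonical automaton of a regular $k$-safety hyperproperty is its residual automaton at the least arity. Closure under subsets identifies the bad words with the empty residual, any bad-prefix automaton bounds the number of residuals, and safety gives minimality. For complete deterministic input automata of arity $k\ge1$ with $n\ge2$ states, the worst-case size is exactly $(n-1)^{k^k}+1$. We have not determined the worst-case size for nondeterministic input automata, or for an alphabet that does not grow with $k$.

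## References

[1] M. R. Clarkson and F. B. Schneider, "Hyperproperties," *Journal of Computer Security*, vol. 18, no. 6, pp. 1157–1210, 2010.

[2] B. Finkbeiner, L. Haas, and H. Torfah, "Canonical representations of $k$-safety hyperproperties," in *Proc. IEEE Computer Security Foundations Symposium (CSF)*, 2019. Numbering follows arXiv:2012.14586.

[3] L. Staiger, "Finite-state $\omega$-languages," *Journal of Computer and System Sciences*, vol. 27, no. 3, pp. 434–448, 1983.

[4] O. Maler and L. Staiger, "On syntactic congruences for $\omega$-languages," *Theoretical Computer Science*, vol. 183, no. 1, pp. 93–112, 1997.

[5] O. Kupferman and M. Y. Vardi, "Model checking of safety properties," *Formal Methods in System Design*, vol. 19, no. 3, pp. 291–314, 2001.

[6] O. Kupferman and R. Lampert, "On the construction of fine automata for safety properties," in *Proc. ATVA*, LNCS 4218, pp. 110–124, 2006.

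[7] B. Bonakdarpour and S. Sheinvald, "Automata for hyperlanguages," arXiv:2002.09877, 2020.

[8] A. Nerode, "Linear automaton transformations," *Proceedings of the American Mathematical Society*, vol. 9, no. 4, pp. 541–544, 1958.

[9] D. Angluin and D. Fisman, "Regular $\omega$-languages with an informative right congruence," arXiv:1809.03108, 2018.

[10] P. Caron, E. Hamel-De le court, J.-G. Luque, and B. Patrou, "New tools for state complexity," arXiv:1807.00663, 2018.
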